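\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{myTheo}{Theorem}
\newtheorem{myCor}{Corollary}
\newtheorem{myDef}{Definition}
\newtheorem{myLem}{Lemma}
\newtheorem{myPro}{Proposition}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{When Multi-Time-Scale Multi-Agent Reinforcement Learning Converges: An Anticipation-Graph Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In non-terrestrial networks and other multi-tier systems, learning agents act with different control cycles, pursue different rewards and drive one shared state. This paper shows that timing alone decides whether their convergence can be guaranteed. A schedule lists the control cycle, offset and discount factor of every agent, and the notice with which it announces its actions. To a schedule and an accuracy target we attach a finite directed graph. If the graph is acyclic, independent rollout stops changing after finitely many rounds and polynomially many samples. It then yields a deterministic approximate Markov perfect equilibrium, for all rewards and all transition laws. If the graph has a cycle, the scheme oscillates forever in some environment, and it is PPAD-hard to meet a target that is stricter by a factor depending only on the number of agents. When the per-slot discount factors are distinct, hardness at a suitably stricter target holds even for a common reward. For a satellite and a user terminal that discount per decision, no ratio of control cycles removes the obstruction. A notice of $d$ slots reduces it geometrically: the best attainable error is of order $\gamma_L^{d+1}$, where $\gamma_L$ is the discount factor of the terminal.
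\end{abstract}

\section{Introduction}

Resource control in a non-terrestrial network (NTN) is shared by stations that work at very different speeds. A low-earth orbit (LEO) satellite has little computing power and revises its beam and resource reservation only occasionally. The user equipment (UE) can react in every time slot, and aerial platforms lie in between. It is natural to give each station its own reinforcement learning (RL) agent, with its own reward, control cycle and discount factor.

Cao \emph{et al.} \cite{Cao} built such a scheme for one satellite and one UE, each of which affects the transitions seen by the other. They singled out convergence as the missing foundation of multi-time-scale multi-agent RL. For two agents, they stated that the policies converge in polynomial time to a pair in which each is optimal against the other, and they left more agents to future work. Their argument uses only that the rewards are bounded. It expresses a common intuition: the slow agent looks frozen to the fast one, so the two problems can be solved in turn.

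This intuition fails just before the slow agent moves. At that moment the fast agent must anticipate the next slow decision, which in turn anticipates the fast agent one cycle later. A longer cycle does not open this loop, and we show that the statement of \cite{Cao} cannot hold for general bounded rewards. The loop does open if the slow agent announces its action somewhat before the action takes effect. We are thus led to ask which timing rules allow convergence in \emph{every} environment.

In this paper, we answer that question for any number of agents with arbitrary periodic control cycles. The main contributions are as follows.
\begin{itemize}
\item We define the \emph{anticipation graph} of a schedule and an accuracy target. It does not involve the rewards or the transition law.
\item If the graph is acyclic, independent rollout converges in a number of rounds bounded by its depth (Theorem~\ref{th:conv}). The agents exchange no rewards, values or policies, and no separation of learning rates is needed.
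\item If the graph has a cycle, that scheme can oscillate forever. Moreover, once the target is tightened by a factor that depends only on the number of agents, deterministic solutions can fail to exist and randomized ones are PPAD-hard to find (Theorem~\ref{th:hard}). Hence no efficient method improves on the scheme by more than this factor, unless PPAD is tractable.
\item We evaluate the criterion in closed form for the satellite--UE pair and for hierarchies with many tiers. For the pair, the notice needed at high accuracy is determined to within one slot.
\end{itemize}

Section II reviews related work, and Section III gives the model. Section IV presents the scheme and the two main theorems. Section V evaluates them for multi-tier networks, and Section VI concludes.

\section{Related Work}

Most guarantees for control at several time scales concern a single objective. In \cite{Chang}, a hierarchical Markov decision process (MDP) was studied in which influence runs from the slow level to the fast one. In \cite{Lee,Emami}, periodic policy iteration was shown to converge for actions with different frequencies. In \cite{Cho}, a convergence rate was obtained for coupled long-term and short-term policy updates with a shared performance criterion. Agents with separate objectives were treated in \cite{Cao} and, for feudal Q-learning, in \cite{Manenti}. Both works use the two-time-scale method of \cite{Borkar}, which requires a globally stable equilibrium of the slow dynamics. Proposition~\ref{pr:sharp} below shows that, in our model, bounded rewards do not even ensure that mutually greedy deterministic policies exist. Action delays were added to Markov games by state augmentation in \cite{Chen}, where they are an impairment to be compensated. Here they are a design variable.

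For general-sum games, it was shown in \cite{Zinkevich} that turn-based games may have no deterministic stationary equilibrium. Stationary equilibria of turn-based games are PPAD-hard to compute \cite{DGZ,Jin}, and so are stationary coarse correlated equilibria with a single controller \cite{Farina}. Policies that vary freely with time avoid this hardness \cite{DGZ}, but they do not give a fixed controller. These lower bounds choose the order of moves to suit the reduction. They do not say which prescribed schedules are hard, or at what accuracy.

Several of our tools are borrowed. Solving decisions along an acyclic relevance graph is due to Koller and Milch \cite{Koller}, for finite influence diagrams; see \cite{Milch} for discarding irrelevant observations. In a recurring interaction exact relevance is cyclic, and our graph is a quantitative, periodic substitute. Lemma~\ref{le:roll} adapts the rolling-horizon bound of \cite{HL}. Freezing policies while sampling, and switching only for a clear gain, are used in \cite{Arslan} for games that are assumed to be weakly acyclic. Our reduction starts from \textsc{Pure-Circuit} \cite{Pure} and, as in \cite{DGZ}, stores variables in action probabilities. To our knowledge, no earlier work gives a condition on timing alone that ensures convergence for arbitrary rewards and transitions, together with a converse for every schedule.

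\section{System Model and Problem Formulation}

\subsection{System Model}

\subsubsection{Schedule}
There are $m\ge2$ agents, and time consists of slots $t\in\mathbb{Z}$. Agent $i$ has a control cycle $T_i\ge1$, an offset $\phi_i$ and a \emph{notice} $d_i\ge0$, all integers, and a per-slot discount factor $\beta_i\in(0,1)$. These data form the \emph{schedule}. We write $\gamma_i=\beta_i^{T_i}$ for the discount per decision, $h_i=1/\ln(1/\beta_i)$ for the planning horizon, and $L$ for the least common multiple of the cycles.

Each slot has $m$ steps, one for each agent, in a fixed order. Agent $i$ decides at its step in the slots $t\equiv\phi_i\pmod{T_i}$. Such a pair $x=(i,t)$ is an \emph{epoch}, with owner $i(x)$ and slot $t(x)$. Epochs are totally ordered in time by $\prec$, and $x^+$ is the next epoch of the same agent. The action $a_x$ is announced at once. It is applied at the owner's step in slot
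\begin{equation}
\bar t(x)=t(x)+d_{i(x)}.
\end{equation}
An epoch $y\prec x$ is \emph{pending} at $x$ if $a_y$ has not been applied before the step of $x$.

\subsubsection{Environment}
An environment has a finite state set, finite nonempty action sets $\mathcal{A}_i(s)$, and rewards $r_i(s)\in[0,1]$. At each step, the next state is drawn from a law that depends on the current state and on the action applied at that step, if any. These data may vary with the step, with period $L$ slots. Actions that stay in force, such as a beam direction, are stored in the state. The reward $r_i^t$ of slot $t$ is $r_i$ evaluated at the state at the end of the slot.

At epoch $x$, the owner observes the state and the pending actions. The set of such observations is $\mathcal{O}_x$. A \emph{profile} $\pi$ gives an action distribution $\pi_x(\cdot|o)$ for every $x$ and $o\in\mathcal{O}_x$, and is invariant under shifts by $L$ slots.

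\subsection{Satellite--UE Mechanism}

The timing of \cite{Cao} is the following special case. The satellite moves first within a slot, decides every $T$ slots, and discounts by $\gamma_H=\beta_H^T$ per decision. The UE decides in every slot, gives no notice, and discounts by $\gamma_L$. We allow the satellite a notice $d\in\{0,\ldots,T-1\}$. In \cite{Cao}, $d=0$, and the simulations use $\gamma_H=\gamma_L=0.99$.

\subsection{Problem Formulation}

For an epoch $x$ of agent $i$, the normalized value is
\begin{equation}
V_x^\pi(o)=(1-\beta_i)\,\E\Big[\sum_{t\ge t(x)}\beta_i^{t-t(x)}r_i^t\,\Big|\,o\Big]\in[0,1].
\end{equation}
The \emph{regret} at $x$ is
\begin{equation}
\Reg_x(\pi)=\max_{o\in\mathcal{O}_x}\sup_{\sigma}\big(V_x^{\sigma,\pi_{-i}}(o)-V_x^\pi(o)\big),
\end{equation}
where $\sigma$ ranges over all history-dependent strategies of agent $i$ from $x$ on. Zero regret at all epochs is Markov perfect equilibrium.

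\begin{myDef}
A \emph{target} is an $L$-periodic family $(\epsilon_x)$ with
\begin{equation}\label{eq:target}
0<\epsilon_x<\beta_i^{d_i},\qquad \gamma_i\,\epsilon_{x^+}\le\epsilon_x,\qquad i=i(x).
\end{equation}
A profile \emph{meets} it if $\Reg_x(\pi)\le\epsilon_x$ for all $x$.
\end{myDef}

The first condition says that an agent cares about the time at which its own action takes effect. The second says that the loss allowed at the next epoch, once discounted, is also allowed now. Every positive constant $\epsilon<\min_i\beta_i^{d_i}$ is a target. The problem is to determine, for each schedule, which targets learning agents can meet in every environment.

\section{Multi-Time-Scale Independent Rollout Scheme}

\subsection{The Anticipation Graph}

Fix a schedule and a target. The \emph{deadline} of an epoch $x$ of agent $i$ is
\begin{equation}
D(x)=\max\{t:\beta_i^{t-t(x)}>\epsilon_x\}.
\end{equation}
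The slots after $D(x)$ have total weight at most $\epsilon_x$. By \eqref{eq:target}, $D(x)\ge\bar t(x)$ and $D(x^+)\ge D(x)$.

A decision can matter to $x$ in two ways. It may take effect by the deadline, or its announcement may change another agent's decision that matters.

\begin{myDef}
The sets $\cR(x)$ are the smallest sets of epochs that satisfy the following rules.
\begin{enumerate}
\item[R1:] If $\bar t(y)\le D(x)$, then $y\in\cR(x)$.
\item[R2:] Let $z\in\cR(x)$, $z\succ x$ and $i(z)\ne i(x)$. If $y\in\cR(z)$ and $y\prec z$, then $y\in\cR(x)$.
\end{enumerate}
Write $x\to z$ if $z\in\cR(x)$, $z\succ x$ and $i(z)\neq i(x)$. The \emph{anticipation graph} $\cG$ has these edges, with epochs taken modulo shifts by $L$ slots.
\end{myDef}

By induction on the rules, every $y\in\cR(x)$ has $t(y)\le D(x)$. Hence $\cG$ is obtained by a finite closure computation.

\subsection{Design of the Scheme}

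Agent $i$ evaluates an action at $x$ by its \emph{rollout value}
\begin{equation}
Q_x^\pi(o,a)=\max\;(1-\beta_i)\,\E\Big[\sum_{t=t(x)}^{D(x)}\beta_i^{t-t(x)}r_i^t\,\Big|\,o,a\Big].
\end{equation}
The maximum is over its own later decisions, and the other agents follow $\pi$. Fix $\eta\ge0$ and put $\eta_i=(1-\gamma_i)\eta$.

\begin{myLem}\label{le:roll}
Suppose that, at all of its epochs and observations, agent $i$ plays an action whose rollout value is within $\eta_i$ of the maximum. Then $\Reg_x(\pi)\le\epsilon_x+\eta$ at all of its epochs.
\end{myLem}

The \emph{view} of an observation at $x$ consists of the state and the pending actions of epochs in $\cR(x)$. A profile is \emph{lean} if every $\pi_x$ depends only on the view.

\begin{myLem}\label{le:local}
If $\pi$ is lean, then $Q_x^\pi(o,a)$ depends on $o$ only through its view, and on $\pi$ only through the rules $\pi_z$ with $x\to z$.
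\end{myLem}
\begin{proof}
Both lemmas are proved in Appendix A.
\end{proof}

In Algorithm 1, all agents revise their tables at the same time. Round $k$ uses the switching margin and estimation accuracy
\begin{equation}
\tau_{i,k}=\eta_i\Big(1-\frac1k\Big),\qquad \xi_{i,k}=\frac{\eta_i}{4k(k+1)}.
\end{equation}

\begin{algorithm}
\caption{Independent Rollout}
\begin{algorithmic}[1]
\STATE Start from any deterministic lean profile $\pi^0$.
\FOR{$k=1,2,\ldots$}
\FOR{each agent $i$, each of its epochs $x$ modulo $L$, and each view at $x$}
\STATE Take an observation $o$ with this view. Estimate $Q_x^{\pi^{k-1}}(o,a)$ for all $a$.
\STATE If the largest estimate exceeds that of the current action by more than $\tau_{i,k}$, let $\pi^k$ switch to a maximizing action at this view. Otherwise keep the current action.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}

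\begin{myTheo}\label{th:conv}
Let $\cG$ be acyclic, and let $\Lambda$ be the largest number of vertices on a directed path. The following hold in every environment.
\begin{enumerate}
\item Suppose that the estimates of agent $i$ in round $k$ have error at most $\xi_{i,k}$. Then $\pi^k=\pi^\Lambda$ for all $k\ge\Lambda$, and $\Reg_x(\pi^\Lambda)\le\epsilon_x+\eta$ for all $x$. In particular, with exact values and $\eta=0$, the deterministic profile $\pi^\Lambda$ meets the target.
\item Suppose instead that table entries are revised in any order, each infinitely often, with the fixed margin $2\eta_i/3$. Let the estimates of the current rollout values have error at most $\eta_i/6$. Then only finitely many switches occur, and the final profile obeys the same regret bound.
\end{enumerate}
\end{myTheo}
\begin{proof}
See Appendix B.
\end{proof}

The second part allows any critic with a uniform error bound. For the first part, the estimates can be obtained from a simulator. A \emph{sample} of $(x,o,a)$ runs the system from $o$ and $a$ for one control cycle of agent $i(x)$, with the others following their current policies. It reveals only that agent's rewards and next observation.

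Let $N_i$ be the largest number of epochs of agent $i$ in one of its intervals $[t(x),D(x)]$. Let $Z$ be $\max_iN_i$ times the number of triples $(x,o,a)$ modulo $L$.

\begin{myPro}\label{pr:sample}
Let $\eta>0$ and $\delta\in(0,1)$. Suppose that in round $k$ agent $i$ draws
\begin{equation}
M_{i,k}=\Big\lceil\frac{8N_i^2k^2(k+1)^2}{(1-\gamma_i)^2\eta^2}\ln\frac{2Zk(k+1)}{\delta}\Big\rceil
\end{equation}
samples of each of its triples and runs backward induction on the sample averages. Then the hypothesis of Theorem~\ref{th:conv}, part 1, holds in all rounds with probability at least $1-\delta$.
\end{myPro}
\begin{proof}
See Appendix B.
\end{proof}

Since $\Lambda$ is at most the number of epochs in a period, the cost of convergence is polynomial in the size of the tables, the horizons and $1/\eta$. We now turn to the converse. Put
\begin{equation}
\lambda=\frac{2^{-18}}{(m-1)^3},\qquad B=\min_i\prod_{j\ne i}\frac{|\beta_i-\beta_j|}{1-\beta_i\beta_j}.
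\end{equation}

\begin{myTheo}\label{th:hard}
Fix any schedule and target for which $\cG$ has a cycle. The following hold for environments with at most two actions per decision.
\begin{enumerate}
\item There is an environment in which every profile that meets $(\lambda\epsilon_x)$ randomizes at every epoch of the cycle.
\item In that environment, Algorithm 1 with exact values and $\eta=0$ makes a switch in every round.
\item Given an environment, it is PPAD-hard to find a profile that meets $(\lambda\epsilon_x)$.
\end{enumerate}
If the $\beta_i$ are distinct, then parts 1 and 3 also hold with $r_1=\cdots=r_m$, after $\lambda$ is replaced by $\lambda B^2/(4m)$.
\end{myTheo}
\begin{proof}
See Appendix C.
\end{proof}

Thus exact independent rollout converges in every environment \emph{if and only if} $\cG$ is acyclic. Part 3 also applies to centralized methods that know the model. A polynomial-time learner for that target would give a randomized polynomial-time algorithm for all of PPAD. The factor $\lambda$ is not optimized, but it is independent of the cycles, offsets, notices, discount factors and target.

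The last assertion of the theorem matters for collaborative systems. With a common reward and equal $\beta_i$, the problem is a single MDP. Using the same discount \emph{per decision} at different cycles makes the $\beta_i$ distinct, and this alone causes hardness.

\section{Performance and Evaluation}

The evaluation in this section is analytical.

\subsection{One Satellite and One UE}

\begin{myCor}\label{co:two}
Consider the mechanism of Section III-B.
\begin{enumerate}
\item For a constant target $\epsilon$, the graph is acyclic if and only if
\begin{equation}\label{eq:theta}
\epsilon\ge\theta:=\max_{0\le p<T}\min\{\beta_H^{\,p},\,\gamma_L^{\,T+d-p}\}.
\end{equation}
If $\gamma_H\ge\gamma_L^{d+1}$, then $\theta=\gamma_L^{d+1}$ for every $T>d$.
\item Let $x_q$ be the UE epoch $q$ slots before the next satellite decision, $1\le q\le T$. Two rounds of Algorithm 1 with exact values give the satellite any prescribed positive accuracy, together with $\Reg_{x_q}\le\gamma_L^{q+d}$ for all $q$. It is PPAD-hard to obtain satellite regret at most $2^{-19}\gamma_H$ together with $\Reg_{x_q}\le2^{-19}\gamma_L^{q+d}$ for even one $q$.
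\end{enumerate}
\end{myCor}
\begin{proof}
See Appendix D.
\end{proof}

The corollary separates the roles of cycle and notice. Without notice, the error in the worst slot stays of constant order however large $T$ is. The error averaged over a cycle does fall, and its optimal order is
\begin{equation}
\frac{\gamma_L^{d+1}(1-\gamma_L^T)}{T(1-\gamma_L)}.
\end{equation}
A long cycle also suffices if it outlasts both horizons. Indeed, bounding the minimum in \eqref{eq:theta} by a weighted geometric mean gives $\theta\le\exp(-(T+d)/(h_H+h_L))$.

For deterministic policies, the constant in the threshold is asymptotically exact.

\begin{myPro}\label{pr:sharp}
For every $T>d$ and $\rho\in(0,1/2)$, there is a satellite--UE environment in which every deterministic profile has, at some epoch, regret at least
\begin{equation}\label{eq:sharp}
(1-2\rho)\min\{\gamma_L^{d+1},\ \rho\gamma_H^2/2\}.
\end{equation}
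\end{myPro}
\begin{proof}
See Appendix E.
\end{proof}

For small $\theta=\gamma_L^{d+1}$, the choice $\rho=2\theta/\gamma_H^2$ gives the lower bound $\theta(1-4\theta/\gamma_H^2)$, while regret $\theta$ is always attainable. Table~\ref{tab} lists the resulting bounds on the notice.

\begin{table}[t]
\centering
\caption{Least notice $d<T$ for which every environment has a deterministic profile of regret at most $\epsilon$ ($\gamma_H=0.99$).}\label{tab}
\begin{tabular}{ccc}
\hline
$\epsilon$ & $\gamma_L=0.9$ & $\gamma_L=0.99$\\
\hline
$0.05$ & 25 to 28 & 264 to 298\\
$0.01$ & 43 & 453 to 458\\
$0.001$ & 65 & 686 or 687\\
\hline
\end{tabular}
\end{table}

For $d=0$, $\gamma_H=\gamma_L=0.99$ and $\rho=1/4$, the bound \eqref{eq:sharp} exceeds $0.06$ for every $T$. The deterministic limit asserted in \cite[Theorem 1]{Cao} therefore need not exist for general bounded rewards. Theorem~\ref{th:hard} shows that allowing randomized limits does not restore efficient convergence, unless PPAD is tractable. Neither result contradicts the simulations of \cite{Cao}, which concern one particular channel model.

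\subsection{Many Tiers}

In typical designs, each agent plans at least one control cycle ahead. The criterion then has a simple form.

\begin{myCor}\label{co:many}
Number the agents so that $h_1\ge\cdots\ge h_m$, and assume $T_i+d_i\le h_i$ for all $i$. Let
\begin{equation}
\theta=\max_{i<m}\exp(-d_i/h_{i+1}).
\end{equation}
For a constant target $\epsilon\ge3\theta$, the graph is acyclic and $\Lambda\le m$. For $\epsilon\le\theta/8$, it has a cycle.
\end{myCor}
\begin{proof}
See Appendix D.
\end{proof}

Each tier should therefore announce its actions about $\ln(1/\epsilon)$ horizons of the next tier in advance. The cycles need not divide one another, and neither they nor the offsets affect the order of the threshold.

\section{Conclusion}

We have characterized by one graph the schedules under which multi-time-scale agents can be guaranteed to converge. If the graph is acyclic, independent rollout converges in finitely many rounds for arbitrary rewards and transitions. If it has a cycle, the scheme can oscillate, and a proportionally stricter target is PPAD-hard to meet. In a multi-tier network, advance notice is the parameter that controls the worst-case error.

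The results assume a finite state that all agents observe, and they concern equilibrium at every observation. They do not bound total throughput, which notice may reduce because decisions then rest on older information. That trade-off, and private observations, remain to be studied.

\appendices

\section{Proofs of Lemmas 1 and 2}

\emph{Lemma~\ref{le:roll}.} Let $U_x(o)=\max_aQ_x^\pi(o,a)$. The slots after $D(x)$ have weight at most $\epsilon_x$, so no strategy of agent $i$ earns more than $U_x(o)+\epsilon_x$.

Let $R$ be the normalized discounted reward of the $T_i$ slots that start at $t(x)$, and let $o'$ be the observation at $x^+$. Rewards are nonnegative and $D(x^+)\ge D(x)$. Hence
\[
Q_x^\pi(o,a)\le\E[R+\gamma_iU_{x^+}(o')\,|\,o,a].
\]
The hypothesis gives $U_x(o)\le\eta_i+\E^\pi[R+\gamma_iU_{x^+}(o')\,|\,o]$. Iterating, we obtain $U_x(o)\le V_x^\pi(o)+\eta_i/(1-\gamma_i)=V_x^\pi(o)+\eta$. \hfill$\square$

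\emph{Lemma~\ref{le:local}.} From the step of $x$ to the end of slot $D(x)$, consider the reduced state formed by the environment state and the pending actions of epochs in $\cR(x)$. By R1, every action applied in this interval belongs to an epoch in $\cR(x)$. Decisions at epochs outside $\cR(x)$ do not enter the reduced state.

Now let another agent decide at $z\in\cR(x)$, $z\succ x$. Then $x\to z$, and by R2 the view at $z$ is part of the reduced state. Since $\pi$ is lean, the law of $a_z$ is determined by $\pi_z$ and the reduced state. Rewards and action sets are also functions of the reduced state. It is therefore the state of a finite-horizon MDP for agent $i(x)$, whose data involve only the rules $\pi_z$ with $x\to z$. By backward induction, $Q_x^\pi$ is the optimal action value of this MDP. \hfill$\square$

\section{Proofs of Theorem 1 and Proposition 1}

\emph{Theorem~\ref{th:conv}.} All iterates are lean. Let the \emph{height} of $x$ be the largest number of vertices on a path that starts at $x$. We show by induction that an epoch of height $j$ makes no switch after round $j$. We omit the index of its owner on $\tau$ and $\xi$.

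The successors of $x$ make no switch after round $j-1$. By Lemma~\ref{le:local}, the function $Q=Q_x^{\pi^{k-1}}$ is the same for all $k\ge j$. Whether or not a switch occurs in round $j$, the action held at each view after that round is within $\tau_j+2\xi_j$ of the maximum of $Q$. In a round $k>j$, the estimated gain over this action is at most
\[
\tau_j+2\xi_j+2\xi_k\le\tau_j+4\xi_j=\tau_{j+1}\le\tau_k .
\]
Hence no switch occurs. Since $\tau_j+2\xi_j\le\eta_i$, Lemma~\ref{le:roll} gives part 1.

For part 2, use the same induction. After the last switch at a successor of $x$, the function $Q$ is fixed. Any later switch at $x$ selects an action within $\eta_i/3$ of the maximum. The estimated gain over that action never exceeds $2\eta_i/3$, so each entry at $x$ switches at most once more. Thus the profile is eventually constant. Each entry is then examined again and kept, so its action is within $2\eta_i/3+\eta_i/3$ of the maximum. Lemma~\ref{le:roll} applies. \hfill$\square$

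\emph{Proposition~\ref{pr:sample}.} Condition on $\pi^{k-1}$. Let $x=x^0,\ldots,x^{N-1}$ be the epochs of agent $i$ in $[t(x),D(x)]$, so $N\le N_i$. Let $q_j$ be the optimal action value at $x^j$ with deadline $D(x)$. Put $u_j=\max_aq_j$ and $u_N=0$. Then $q_0=Q_x^{\pi^{k-1}}$ and
\[
q_j(o,a)=\E[R_j+\gamma_iu_{j+1}(o')\,|\,o,a],
\]
where $R_j$ is the normalized discounted reward of one cycle, cut off at $D(x)$. The variable in brackets lies in $[0,1]$.

There are at most $Z$ such expectations over all agents. By Hoeffding's inequality, every sample average is within $\xi_{i,k}/N_i$ of its expectation, except with probability $\delta/(k(k+1))$. Averaging and maximizing do not increase the maximum norm, so the errors of backward induction sum to at most $\xi_{i,k}$. A union bound over $k$ completes the proof. \hfill$\square$

\section{Proof of Theorem 2}

We build an environment in which each epoch of the cycle must predict the next one. If the predicted action takes effect after the deadline, other agents are paid to relay it. Put $n=m-1$.

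\subsection{Chains}

Let $\cR_0(x)$ be given by R1. Let $\cR_{k+1}(x)$ consist of $\cR_k(x)$ and all epochs that R2 yields from the sets $\cR_k$. The \emph{rank} of a pair $(y,x)$ with $y\in\cR(x)$ is the least $k$ such that $y\in\cR_k(x)$.

A \emph{chain} for $(y,x)$ is a sequence $y=z_0\prec\cdots\prec z_\ell$, $\ell\ge0$, with $\bar t(z_\ell)\le D(x)$, such that for every $j\ge1$:
\begin{itemize}
\item $z_j\succ x$ and $i(z_j)\ne i(x)$;
\item $z_{j-1}\in\cR(z_j)$, and $(z_{j-1},z_j)$ has lower rank than $(y,x)$.
\end{itemize}

\begin{myLem}\label{le:chain}
Every pair $(y,x)$ with $y\in\cR(x)$ has a chain. In a shortest chain, the owners are distinct and each $z_{j-1}$ is pending at $z_j$.
\end{myLem}
\begin{proof}
For rank $0$, take $\ell=0$. Otherwise R2 produces $y$ from some $z$ for which $(y,z)$ and $(z,x)$ have lower rank. Place $y$ in front of a chain for $(z,x)$.

By induction on $k$, if $\cR_k(z)$ contains an epoch, it contains all earlier epochs of the same owner. So if $z_a$ and $z_b$ have the same owner and $a<b$, deleting $z_{a+1},\ldots,z_b$ leaves a chain. If $z_{j-1}$ is not pending at $z_j$, then $\bar t(z_{j-1})\le t(z_j)\le D(x)$, and the chain can stop at $z_{j-1}$.
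\end{proof}

Fix a shortest chain for each pair, invariantly under shifts by $L$ slots.

\subsection{Threshold Networks}

The cycle lifts to epochs $(x_j)_{j\in\mathbb{Z}}$ with $x_j\to x_{j+1}$, where $x_{j+K}$ is a shift of $x_j$ by a fixed multiple of $L$. Here $K\ge2$, since consecutive owners differ.

A \emph{network} is a finite set of variables. Each variable $v$ has a layer $j\in\mathbb{Z}/K\mathbb{Z}$, one or two inputs in layer $j+1$, a threshold $\vartheta_v\in\{\frac14,\frac12,\frac34\}$, and a sign. Given values $p_u\in[0,1]$, put $\tilde p_u=p_u$ if $u$ is positive and $\tilde p_u=1-p_u$ otherwise. Let $\mu_v$ be the mean of $\tilde p_u$ over the inputs of $v$. The values form a \emph{solution} if, for every $v$,
\begin{equation}\label{eq:net}
\begin{aligned}
\mu_v\ge\vartheta_v+\tfrac18&\ \Longrightarrow\ p_v\ge\tfrac78,\\
\mu_v\le\vartheta_v-\tfrac18&\ \Longrightarrow\ p_v\le\tfrac18.
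\end{aligned}
\end{equation}

\subsection{The Environment of a Network}

There are two kinds of \emph{tasks}. A variable $v$ in layer $j$ gives a \emph{gate task} at $x_j$. A pair $(y,x)$ with $y\in\cR(x)$ pending at $x$ gives an \emph{echo task} at $x$. The \emph{relay} of a chain is the list of echo tasks $(z_0,z_1),\ldots,(z_{\ell-1},z_\ell)$.

A \emph{script} based at $x$ is a list of tasks at later epochs, together with a payment $b\in[-1,1]$ for agent $i(x)$. We use three kinds of scripts.
\begin{itemize}
\item $\mathsf{Ref}(v)$, for $v$ in layer $j$, is based at $x_j$. It has no tasks, and $b=-\vartheta_va_{x_j}$.
\item $\mathsf{Read}(u)$, for $u$ in layer $j+1$, is based at $x_j$. Its tasks are the gate task $u$ at $x_{j+1}$, followed by the relay of the chain for $(x_{j+1},x_j)$. It pays $b=a_{x_j}a_{z_\ell}$ if $u$ is positive, and $b=a_{x_j}(1-a_{z_\ell})$ otherwise.
\item $\mathsf{Echo}(y,x)$ is based at $x$. Its tasks are the relay of the chain for $(y,x)$, and $b=\mathbf{1}\{a_x=a_{z_\ell}\}$.
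\end{itemize}
By Lemma~\ref{le:chain}, the tasks of a script have distinct owners, none of which is the agent that it pays. A script thus has at most $n$ tasks.

To \emph{launch} the echo task $(y,x)$ is to start $\mathsf{Echo}(y,x)$. To launch the gate task $v$ is to start $\mathsf{Ref}(v)$ with probability $1/2$, and otherwise to start $\mathsf{Read}(u)$ for a uniformly random input $u$ of $v$.

A nonterminal state records three things: the running script, the number of steps since its base, and those actions in its payment formula that have already been applied. When a task of the running script is due, the action set is $\{0,1\}$. At every other epoch it is $\{0\}$. In the step of a due task, with probability
\[
\rho=\frac{1}{256n^2},
\]
independently of everything else, the running script is discarded and that task is launched. Combinations of a state and a step that cannot arise in this way are completed arbitrarily.

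Suppose that a script based at $x$ survives to the end of slot $D(x)$. The actions in its payment formula have then been applied. With $i=i(x)$, put
\[
w=b\,\epsilon_x/\beta_i^{D(x)-t(x)}\in[-1,1].
\]
The state at the end of that slot is made absorbing, with $r_i=(1+w)/2$. All other rewards, in all states, equal $1/2$. For a fixed schedule and target, the number of states is linear in the size of the network.

Measure values relative to the constant $1/2$, and let $\kappa=1/2$. The payments have the following property, whose second clause follows from \eqref{eq:target}.

\smallskip
\noindent(P) \emph{A payment $b$ from a script based at $x$ is worth $\kappa b\epsilon_x$ to its agent at $x$. At an earlier epoch $x'$ of that agent, it is worth at most $\kappa\epsilon_{x'}$ in absolute value. It is worth zero to every other agent.}
\smallskip

The next subsection uses only (P) and the relation $\lambda=2^{-17}\kappa/n^3$.

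\subsection{Small Regret Solves the Network}

Let $\pi$ meet $(\lambda\epsilon_x)$. Consider an observation $o$ at which a task is due at an epoch $x$ of agent $i$. Let $g(a)$ be the expected payment $b$ if the agent plays $a$, the task is launched, and all further launches are suppressed. Let $W(a)$ be the true value of playing $a$, minus $1/2$. We claim that, however agent $i$ behaves later,
\begin{equation}\label{eq:key}
|W(a)-\rho\kappa\epsilon_x\,g(a)|\le\rho\kappa\epsilon_x/128 .
\end{equation}

First suppose that the task is launched. A further launch has probability at most $n\rho$. By (P), the conditional value is therefore within $2n\rho\kappa\epsilon_x$ of $\kappa\epsilon_xg(a)$.

Now suppose that it is not launched. The running script pays another agent, and its remaining tasks belong to other agents. So agent $i$ can be paid only after two further launches, which has probability at most $n(n-1)\rho^2$. The total error is at most $\rho\kappa\epsilon_x\cdot n(n+1)\rho$, and \eqref{eq:key} follows.

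If $g(a)-g(a')\ge\Delta\ge1/32$, then \eqref{eq:key} gives $W(a)-W(a')\ge\rho\kappa\epsilon_x\Delta/2$. Comparing $\pi$ with the deviation that plays $a$ once, we obtain
\begin{equation}\label{eq:wrong}
\pi_x(a'|o)\le\frac{2\lambda}{\rho\kappa\Delta}=\frac{1}{256n\Delta}.
\end{equation}

\emph{Echo tasks.} Whenever the echo task $(y,x)$ is due, $a_x\ne a_y$ has probability at most $1/(16n)$. We prove this by induction on the rank. The script $\mathsf{Echo}(y,x)$ has at most $n$ tasks, all of lower rank. With launches suppressed, it therefore has $a_{z_\ell}=a_y$ with probability at least $15/16$, for either value of $a_x$. Hence $g(a_y)-g(1-a_y)\ge7/8$, and \eqref{eq:wrong} gives the claim.

\emph{Gate tasks.} Let $v$ lie in layer $j$. Define $o_v$ as the observation at $x_j$ in which $\mathsf{Read}(v)$ is running and its gate task is due, with the following recorded and pending actions: $1$ at the epochs $x_{j'}$, $j'<j$, and $0$ at all other epochs. Put
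\[
p_v=\pi_{x_j}(1|o_v).
\]
By periodicity, this does not depend on the representative $j$ of the layer.

Suppose that the agent plays $1$ at $o_v$ and $\mathsf{Read}(u)$ is started. Every action strictly between $x_j$ and $x_{j+1}$ is $0$, so the observation at $x_{j+1}$ is exactly $o_u$. In particular, it does not reveal which variable is reading $u$. The action at $x_{j+1}$ equals $1$ with probability $p_u$, and the relay alters it with probability at most $1/16$. Therefore
\[
g(0)=0,\qquad \big|g(1)-\tfrac12(\mu_v-\vartheta_v)\big|\le\tfrac1{32}.
\]
If $|\mu_v-\vartheta_v|\ge1/8$, then \eqref{eq:wrong} applies with $\Delta=1/32$, and the worse action has probability at most $1/8$. Thus $(p_v)$ satisfies \eqref{eq:net}.

\subsection{Proof of Parts 1 to 3}

Read $p_v\ge7/8$ as the bit $1$, $p_v\le1/8$ as the bit $0$, and any other value as $\bot$.

\emph{Part 1.} Take one variable in each layer, with threshold $1/2$, and make exactly one of them negative. If some variable is a bit, then applying \eqref{eq:net} around the ring gives it the opposite bit. Hence every $p_v$ lies in $(1/8,7/8)$.

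\emph{Part 2.} Suppose that a round makes no switch in the ring environment. By Lemma~\ref{le:local}, the current deterministic profile maximizes its rollout values at every observation. The rollout value at $x$ counts exactly the first slot of a payment based at $x$. Since deadlines are nondecreasing, it counts at most the first slot of a payment based at a later epoch of the same agent. The first slot carries a fraction $1-\beta_i$ of the value.

So \eqref{eq:key} holds for the rollout values, up to a constant independent of $a$, with $\kappa$ replaced by $(1-\beta_i)\kappa$. The action $a'$ in \eqref{eq:wrong} then has probability zero. The arguments for echo and gate tasks give a solution of the ring with values in $\{0,1\}$, which is impossible.

\emph{Part 3.} An instance of \textsc{Pure-Circuit} consists of nodes and gates, each node being the output of exactly one gate. The goal is an assignment of values in $\{0,1,\bot\}$ with the following properties.
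\begin{itemize}
\item A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
\item A PURIFY gate has one input and two outputs. At least one output is a bit. If the input is a bit, both outputs equal it.
\end{itemize}
This problem is PPAD-complete \cite[Theorem 2.1]{Pure}.

Make every node a variable in layer $0$. For each gate and each of its inputs $u$, add new variables $u_{K-1},\ldots,u_1$ in layers $K-1,\ldots,1$. Here $u_j$ has threshold $1/2$ and the single input $u_{j+1}$, where $u_K=u$. If $u$ is a bit, then $u_1$ is the same bit. Let $u_1$ be negative when the gate is NOR, and let all other variables be positive.

The output of a NOR gate reads the two variables $u_1$ of that gate, with threshold $3/4$. If both inputs are $0$, then $\mu\ge7/8$. If one input is $1$, then $\mu\le9/16$. By \eqref{eq:net}, the gate is satisfied.

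The two outputs of a PURIFY gate read the same variable $u_1$, with thresholds $1/4$ and $3/4$. Both copy a bit. Moreover, $p_{u_1}\ge3/8$ or $p_{u_1}\le5/8$ always holds, so at least one output is a bit. Every solution of the network thus solves the instance, and the reduction takes polynomial time.

Values are Lipschitz in the rewards and, in total variation, in the transition laws, with constants that depend only on the schedule. The construction uses finitely many real constants, independent of the network. They can therefore be rounded to rationals so that all values change by an arbitrarily small amount. The argument tolerates this, because the bound $2n\rho\kappa\epsilon_x$ above is not tight: after one further launch another agent is the payee, so it improves to $(n\rho+n^2\rho^2)\kappa\epsilon_x$.

\subsection{A Common Reward}

It remains to obtain (P) from one reward stream, with $\kappa=B^2/(8m)$. We use the classical interpolation by a finite Blaschke product. Put $\zeta_k=(1-\beta_k)/(1+\beta_k)$. Then
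\[
\frac{1-\beta_l}{1-\beta_l\beta_k}=\frac{\zeta_l(1+\zeta_k)}{\zeta_l+\zeta_k},\qquad
\frac{|\zeta_l-\zeta_k|}{\zeta_l+\zeta_k}=\frac{|\beta_l-\beta_k|}{1-\beta_l\beta_k}.
\]
Let $B_k=\prod_{l\ne k}(\zeta_k-\zeta_l)/(\zeta_k+\zeta_l)$, so that $|B_k|\ge B>0$. To pay agent $i$, consider
\[
f(\zeta)=\frac{2\zeta}{B_i(\zeta+\zeta_i)}\prod_{k\ne i}\frac{\zeta-\zeta_k}{\zeta+\zeta_k}.
\]
It satisfies $f(\zeta_l)=\mathbf{1}\{l=i\}$. Taking the residues of $f(\zeta)/\zeta$ at the points $-\zeta_k$ gives
\[
f(\zeta)=\sum_{k=1}^m\frac{\alpha_k\,\zeta}{\zeta+\zeta_k},\qquad
\alpha_k=\frac{4\zeta_k}{(\zeta_i+\zeta_k)B_iB_k}.
\]
Put $c_k=2\kappa\alpha_k/(1+\zeta_k)$. Then $\sum_k|c_k|\le8m\kappa/B^2=1$.

Replace the absorbing state with parameter $w$ as follows. With probability $|c_k|$, enter a state whose common reward is $(1+w\,\mathrm{sgn}\,c_k)/2$. It persists from one slot to the next with probability $\beta_k$, and otherwise moves to an absorbing state with reward $1/2$. With the remaining probability, enter that absorbing state at once.

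The expected reward $t$ slots after $D(x)$ is $\frac12+\frac w2\sum_kc_k\beta_k^t$. From slot $D(x)$ on, its excess over $1/2$ is worth
\[
\frac w2\sum_kc_k\frac{1-\beta_l}{1-\beta_l\beta_k}=\kappa wf(\zeta_l)
\]
to agent $l$. This is (P). The resulting factor is $2^{-17}\kappa/n^3=\lambda B^2/(4m)$, and parts 1 and 3 follow as before. \hfill$\square$

\section{Proofs of Corollaries 1 and 2}

\emph{Corollary~\ref{co:two}.} For $m=2$, Lemma~\ref{le:chain} forces $\ell=0$ for every edge, so all edges come from R1. Consider the UE epoch $p$ slots after a satellite decision, $0\le p<T$. It has an edge from the satellite if and only if $\beta_H^p>\epsilon$. It has an edge to the satellite if and only if $\gamma_L^{T+d-p}>\epsilon$. The satellite has only one vertex, so \eqref{eq:theta} follows. If $\gamma_H\ge\gamma_L^{d+1}$, the maximum is $\gamma_L^{d+1}$, attained at $p=T-1$.

For part 2, take $\epsilon_{x_q}=\gamma_L^{q+d}$ and any sufficiently small constant for the satellite. This satisfies \eqref{eq:target}. No edge leaves a UE epoch, so $\Lambda\le2$.

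For the lower bound, fix $q$. Give the satellite the target $\gamma_H/2$ and the UE the target $\gamma_L^{q+d}/2$. Then $x_q$ and the satellite epoch form a cycle. Its relays are empty, so Appendix C uses the regret bound only at these two epochs. Take the disjoint union of the resulting environments over $q=1,\ldots,T$. A profile that succeeds for one $q$ solves the \textsc{Pure-Circuit} instance in the corresponding component. \hfill$\square$

\emph{Corollary~\ref{co:many}.} Let $\epsilon\ge3\theta$. Put $\nu=\ln(1/\epsilon)$, $H_i=\nu(h_i+\cdots+h_m)$ and $H_{m+1}=0$. For $j<m$,
\[
d_j\ge(\nu+1)h_{j+1}\ge\nu h_{j+1}+d_{j+1}.
\]
Downward induction gives $d_j\ge H_{j+1}$.

We show by induction on the rank that $\bar t(y)<t(x)+H_i$ whenever $y\in\cR(x)$ and $i=i(x)$. For R1, this follows from $D(x)<t(x)+\nu h_i$. For R2, let $j=i(z)\ne i$. The induction hypothesis for $(z,x)$ gives $d_j<H_i$. If $j<i$, this contradicts $d_j\ge H_{j+1}\ge H_i$. Hence $j>i$, and
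\[
\bar t(y)<t(z)+H_j\le D(x)+H_{i+1}<t(x)+H_i .
\]
The same comparison shows that every edge leads to an agent with a larger index. So $\cG$ is acyclic and $\Lambda\le m$.

Now let $\epsilon\le\theta/8$. Choose $i$ attaining the maximum in $\theta$, and put $j=i+1$. Let $y$ be any epoch of agent $i$. Let $y'$ be the first epoch of $i$ such that some epoch of $j$ lies between $y$ and $y'$, and let $x$ be the last epoch of $j$ before $y'$. Then
\[
\bar t(x)-t(y)\le T_i+T_j+d_j\le2h_i,\qquad \bar t(y')-t(x)\le h_j+d_i .
\]
The corresponding discount weights are at least $\mathrm{e}^{-2}$ and $\theta/\mathrm{e}$, and both exceed $\epsilon$. Hence $y\to x\to y'$. Repeating this gives an infinite walk, so the finite graph $\cG$ has a cycle. \hfill$\square$

\section{Proof of Proposition 2}

In slot $-1$, the UE is in a state \emph{ask} and chooses $u\in\{0,1\}$. In slot $0$, the satellite sees $u$ and chooses $a\in\{0,1\}$. No other choices are offered. When $a$ is applied in slot $d$, the following happens.
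\begin{itemize}
\item With probability $1-\rho$, the state becomes absorbing with $r_H=u$ and $r_L=\mathbf{1}\{a\ne u\}$.
\item Otherwise, if $a=0$, it becomes absorbing with $r_H=\gamma_H/2$ and $r_L=0$. If $a=1$, then $u$ is erased and \emph{ask} recurs in slot $T-1$.
\end{itemize}
All other rewards are zero.

Suppose that a deterministic profile has all regrets below \eqref{eq:sharp}, and let $u^*$ be the UE's choice at \emph{ask}. Write the satellite's value after seeing $u^*$ as $\beta_H^dW$. Then
\[
(1-\rho)u^*\le W\le(1-\rho)u^*+\rho .
\]
After either value of $u$, the satellite's value of $a=1$ minus its value of $a=0$ is $\rho\beta_H^d\gamma_H(W-\frac12)$. This is positive if $u^*=1$ and negative if $u^*=0$. Its absolute value is at least $(1-2\rho)\rho\gamma_H^2/2$. Hence the satellite plays $a=u^*$ after both values of $u$.

The UE then earns at most $\rho\gamma_L^{d+1}$ from $u^*$, and at least $(1-\rho)\gamma_L^{d+1}$ from $1-u^*$. Its regret is at least $(1-2\rho)\gamma_L^{d+1}$, a contradiction. \hfill$\square$

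\begin{thebibliography}{99}

\bibitem{Cao} Y. Cao, S.-Y. Lien, Y.-C. Liang, D. Niyato, and X. Shen, ``Collaborative computing in non-terrestrial networks: A multi-time-scale deep reinforcement learning approach,'' \emph{IEEE Trans. Wireless Commun.}, doi: 10.1109/TWC.2023.3323554; arXiv:2402.04865.

\bibitem{Chang} H. S. Chang, P. J. Fard, S. I. Marcus, and M. Shayman, ``Multitime scale Markov decision processes,'' \emph{IEEE Trans. Autom. Control}, vol. 48, no. 6, 2003.

\bibitem{Lee} J. Lee, B.-J. Lee, and K.-E. Kim, ``Reinforcement learning for control with multiple frequencies,'' in \emph{Proc. NeurIPS}, 2020.

\bibitem{Emami} P. Emami, X. Zhang, D. Biagioni, and A. S. Zamzam, ``Non-stationary policy learning for multi-timescale multi-agent reinforcement learning,'' arXiv:2307.08794, 2023.

\bibitem{Cho} Y. H. Cho, F. Stoll, W. W. Sun, G. Lin, and S. Biller, ``Two-timescale hierarchical reinforcement learning for resilient operations,'' arXiv:2607.23434, 2026.

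\bibitem{Manenti} M. Manenti and A. Iannelli, ``Convergence and stability of Q-learning in hierarchical reinforcement learning,'' arXiv:2511.17351, 2025.

\bibitem{Borkar} V. S. Borkar, ``Stochastic approximation with two time scales,'' \emph{Syst. Control Lett.}, vol. 29, no. 5, 1997.

\bibitem{Chen} B. Chen, M. Xu, Z. Liu, L. Li, and D. Zhao, ``Delay-aware multi-agent reinforcement learning for cooperative and competitive environments,'' arXiv:2005.05441, 2020.

\bibitem{Zinkevich} M. Zinkevich, A. Greenwald, and M. L. Littman, ``Cyclic equilibria in Markov games,'' in \emph{Proc. NeurIPS}, 2005.

\bibitem{DGZ} C. Daskalakis, N. Golowich, and K. Zhang, ``The complexity of Markov equilibrium in stochastic games,'' in \emph{Proc. COLT}, 2023; arXiv:2204.03991.

\bibitem{Jin} Y. Jin, V. Muthukumar, and A. Sidford, ``The complexity of infinite-horizon general-sum stochastic games,'' in \emph{Proc. ITCS}, 2023.

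\bibitem{Farina} G. Farina, A. Kontogiannis, I. Panageas, and V. Pollatos, ``The complexity of computing coarse correlated equilibria in Markov games with a single controller,'' arXiv:2607.10897, 2026.

\bibitem{Koller} D. Koller and B. Milch, ``Multi-agent influence diagrams for representing and solving games,'' \emph{Games Econ. Behav.}, vol. 45, no. 1, 2003.

\bibitem{Milch} B. Milch and D. Koller, ``Ignorable information in multi-agent scenarios,'' MIT CSAIL, Tech. Rep., 2008.

\bibitem{HL} O. Hern\'andez-Lerma and J. B. Lasserre, ``Error bounds for rolling horizon policies in discrete-time Markov control processes,'' \emph{IEEE Trans. Autom. Control}, vol. 35, no. 10, 1990.

\bibitem{Arslan} G. Arslan and S. Y\"uksel, ``Decentralized Q-learning for stochastic teams and games,'' \emph{IEEE Trans. Autom. Control}, vol. 62, no. 4, 2017.

\bibitem{Pure} A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos, ``Pure-Circuit: Strong inapproximability for PPAD,'' in \emph{Proc. IEEE FOCS}, 2022; arXiv:2209.15149.

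\end{thebibliography}

\end{document}
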